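# A Short Convergence Proof for Annealed Data Augmentation in Jump Markov Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Doucet, Logothetis, and Krishnamurthy proved that annealed data augmentation, under sufficiently slow logarithmic cooling, converges to the joint maximum *a posteriori* (MAP) state estimates of a jump Markov linear system with known parameters and nondegenerate Gaussian noise. Their proof combines four lemmas with the criteria for weak and strong ergodicity of inhomogeneous Markov chains.**

**We derive the full theorem, including tied maxima and the endpoint value of the cooling constant, from one inequality between vectors and one Gaussian integral. No convergence theorem for Markov chains is invoked. The cooling constant obtained is never larger than the original one. In the same setting, the inequality also yields their other two convergence theorems. For their Metropolis–Hastings scheme, any schedule that decreases to zero suffices.**

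## I. Introduction

CONSIDER the jump Markov linear system

$$x_{t+1}=A(r_{t+1})x_t+B(r_{t+1})v_{t+1}+F(r_{t+1})u_{t+1},\tag{1}$$

$$y_t=C(r_t)x_t+D(r_t)w_t+G(r_t)u_t,\tag{2}$$

where

| | |
|---|---|
| $r_t$ | hidden Markov chain on a finite set $S$; |
| $x_t$ | hidden continuous state; |
| $y_t$ | measurement; |
| $u_t$ | known input; |
| $v_t$, $w_t$ | standard Gaussian white noises. |

The sequences $r=(r_1,\dots,r_T)$ and $x=(x_0,\dots,x_T)$ are to be estimated from $y=(y_1,\dots,y_T)$.

For this purpose, Doucet, Logothetis, and Krishnamurthy [5] analyzed the data augmentation (DA) algorithm of Tanner and Wong [13] and two annealed versions of it. Their central result, [5, Th. 4.1], concerns the joint MAP estimate of $(r,x)$. Its proof, the only published one we know, follows Mitra *et al.* [10]. The invariant distributions are differentiated with respect to temperature and shown to be eventually monotone, which makes their increments summable. A lower bound on every transition probability gives weak ergodicity, and a theorem from [9] then gives strong ergodicity.

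General results can shorten this route. Anily and Federgruen [1] give conditions under which weak ergodicity implies strong ergodicity. The closest work is that of Haario and Saksman [7] and Douc *et al.* [4, Lemma A.1], who bound the distance between two tempered distributions by twice the logarithm of a ratio of normalizing constants. A proof along those lines needs that bound, a contraction estimate, and a telescoping sum over the changing invariant distributions.

We replace all three by one entrywise inequality, (17). Suitably scaled, the *unnormalized* invariant vectors decrease at every state. A stochastic matrix preserves inequalities, so a change of temperature introduces no error term into a one-sided comparison with these vectors. The distance between successive invariant distributions therefore never has to be estimated.

Several ingredients are borrowed. Subtracting a common row from a stochastic matrix is Doeblin's device; see [12]. Restarting the analysis at a late iteration goes back at least to Geman and Geman [6]. Monotonicity of unnormalized weights underlies the bounds in [4] and [7], and Moumeni [11] combines *nondecreasing* invariant measures with functional inequalities to study loss of memory. The Gaussian overlap estimate is a shortened form of the one in [5, Appendix II-E], needed here for a single destination. As in [5], convergence passes from $r$ to $x$ by the duality argument of Diebolt and Robert [3]. Everything we use from these sources is proved below.

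*Main Results:* The theorems carry the same numbers as their counterparts in [5].

- Section II gives the assumptions, which hold throughout.
- Section III states the geometric convergence of DA, with the constants of [5].
- Section IV states the main theorem, under a cooling condition implied by that of [5], and the one lemma behind it.
- Section V states the convergence of the Metropolis–Hastings scheme for every schedule decreasing to zero.

The proofs are in the Appendix. Its parts A and B form the complete proof of the main theorem.

## II. Problem Formulation

### A. Signal Model

*Assumption 2.1:* The model parameters are known, and $y$ is fixed. The chain $(r_t)$, the two noises, and $x_0\sim\mathcal N(\hat x_0,P_0)$ are independent. The matrices $P_0$, $B(i)B'(i)$, and $D(i)D'(i)$, $i\in S$, are positive definite.

This is the setting of [5], where $P_0>0$ is implicit in the nonsingularity of the posterior covariances.

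Let $R\subset S^T$ be the set of paths of positive prior probability, and let $n$ be the dimension of $x$. For each fixed path $r\in S^T$, the pair $(x,y)$ is a nondegenerate Gaussian vector. Hence $f(x|y,r)$ is Gaussian, with some mean $m_r$ and covariance $\Sigma_r>0$, and

$$f(r,x|y)=f(r|y)\,\mathcal N(x;m_r,\Sigma_r),\qquad f(r|y)>0\iff r\in R.\tag{3}$$

No other property of the model is used.

*Notation:* We write $|\Sigma|$ for a determinant and $\#R$ for a cardinality. Measures on $R$ are row vectors, $\mathbf 1$ is the column of ones, $\|v\|=\sum_r|v(r)|$, and vector inequalities are entrywise. The output of iteration $k$ is $(r^{(k)},x^{(k)})$. Its joint density is $p_k(r,x)$, the density of $x^{(k)}$ is $p_k(x)$, and $p_k$ alone is the distribution of $r^{(k)}$.

A *cooling schedule* is a nonincreasing sequence $\tau_k>0$, $k\ge1$, that tends to zero. It is written $T(k)$ in [5]. The chain $r^{(k)}$ is *strongly ergodic with limit $\pi$* if, at whichever iteration it is started, $\|p_k-\pi\|\to0$ uniformly over starting distributions.

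### B. Estimation Objectives

The three algorithms aim, respectively, at the conditional means of $r$ and $x$, the maximizers of $f(r,x|y)$, and the maximizers of $f(r|y)$. For the last two, put

$$h_r=\frac{f(r|y)|\Sigma_r|^{-1/2}}{\max_{q\in R}f(q|y)|\Sigma_q|^{-1/2}},\qquad g_r=\frac{f(r|y)}{\max_{q\in R}f(q|y)},\qquad r\in R.\tag{4}$$

Both lie in $(0,1]$. By (3), the joint MAP estimates are the pairs $(r,m_r)$ with $r$ in $\mathcal M=\{r:h_r=1\}$. The marginal MAP estimates form the set $\mathcal M^\star=\{r:g_r=1\}$.

## III. Conditional Mean Estimation

### A. Data Augmentation

*Algorithm I:* At iteration $k$, draw $x^{(k)}$ from $f(x|y,r^{(k-1)})$, and then draw $r^{(k)}$ from $f(r|y,x^{(k)})$.

After one iteration the path lies in $R$, where it moves according to the matrix

$$K(r,q)=\int f(x|y,r)f(q|y,x)\,dx.\tag{5}$$

### B. Convergence of Data Augmentation

*Theorem 3.1:* Let $\rho=1-\sum_{q\in R}\min_{r\in R}K(r,q)$. Then $0\le\rho<1$, and for every initial distribution and every $k\ge2$, Algorithm I satisfies

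$$\sum_r\int|p_k(r,x)-f(r,x|y)|\,dx\le2\rho^{k-2}.\tag{6}$$

*Proof:* See Appendix C.

Here $0^0=1$. For $k<2$ and $\rho>0$, the bound holds trivially.

## IV. Maximum *A Posteriori* Estimation of $x$ and $r$

### A. Annealed Data Augmentation

*Algorithm II:* Fix a cooling schedule. At iteration $k$, draw $x^{(k)}$ and then $r^{(k)}$ from the distributions proportional to

$$f(x|y,r^{(k-1)})^{1/\tau_k}\qquad\text{and}\qquad f(r|y,x^{(k)})^{1/\tau_k}.\tag{7}$$

### B. Convergence of the Algorithm

The limit will be the distribution

$$\pi(r)=\frac{|\Sigma_r|^{1/2}}{\sum_{q\in\mathcal M}|\Sigma_q|^{1/2}}\quad(r\in\mathcal M),\qquad\pi(r)=0\quad(r\notin\mathcal M).\tag{8}$$

For $r,q\in R$, set

$$d(r,q)=\tfrac12(m_r-m_q)'(\Sigma_r+\Sigma_q)^{-1}(m_r-m_q),\tag{9}$$

and define

$$\Delta=\min_{q\in\mathcal M}\max_{r\in R}d(r,q),\qquad L=\max_{r,q\in R}d(r,q)+\max_{r,q\in R}\ln\frac{h_q}{h_r}.\tag{10}$$

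The constant $L$ is that of [5, (81)]. Clearly $\Delta\le L$, with strict inequality whenever $\mathcal M\ne R$.

The main theorem, proved in Appendix B, is as follows.

*Theorem 4.1:* Run Algorithm II with a cooling schedule such that

$$\sum_{k\ge1}e^{-\Delta/\tau_k}=\infty.\tag{11}$$

Then $r^{(k)}$ is strongly ergodic with limit $\pi$. For every initial distribution,

$$\lim_{k\to\infty}\|p_k-\pi\|=0,\tag{12}$$

$$\lim_{k\to\infty}\int\Big|p_k(x)-\sum_{r\in\mathcal M}\pi(r)\,\mathcal N(x;m_r,\tau_k\Sigma_r)\Big|\,dx=0.\tag{13}$$

In particular, these conclusions hold for $\tau_k=\gamma/\ln(k+u)$ whenever $u,\gamma>0$ and $\gamma\ge\Delta$.

The case $\gamma\ge L$ is [5, Th. 4.1]. The proof rests on one lemma.

*Lemma 4.1:* For $k\ge k_0$, let $K_k$ be a stochastic matrix on a finite set, and let $\mu_k$ and $\nu_k$ be nonnegative row vectors such that

1. $\mu_k$ is entrywise nonincreasing in $k$, with limit $\mu\ne0$;
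2. $\mu_kK_k=\mu_k$;
3. every row of $K_k$ is at least $\nu_k$.

Put $Z_k=\|\mu_k\|$, $Z=\|\mu\|$, and $\varepsilon_k=\|\nu_k\|$. Let $p_{k_0}$ be any probability vector, and let $p_k=p_{k-1}K_k$ for $k>k_0$. Then

$$\frac12\Big\|p_k-\frac{\mu}{Z}\Big\|\le1-\frac{Z}{Z_j}+\prod_{i=j+1}^k(1-\varepsilon_i),\qquad k\ge j\ge k_0.\tag{14}$$

If $\sum_k\varepsilon_k=\infty$, then $p_k\to\mu/Z$, uniformly in $p_{k_0}$.

*Proof:* See Appendix A.

## V. Maximum *A Posteriori* Estimation of $r$

### A. Annealed Metropolis–Hastings Data Augmentation

*Algorithm III:* Fix a cooling schedule. At iteration $k$, write $r=r^{(k-1)}$, draw $x^{(k)}$ from $f(x|y,r)$, and draw a candidate $q$ from $f(q|y,x^{(k)})$. Set $r^{(k)}=q$ with probability

$$\min\left\{1,\left[\frac{f(q|y)}{f(r|y)}\right]^{1/\tau_k-1}\right\},\tag{15}$$

and set $r^{(k)}=r$ otherwise. If $r\notin R$, the ratio is infinite, so the candidate is accepted once $\tau_k<1$.

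### B. Convergence of the Algorithm

*Theorem 5.1:* Run Algorithm III with any cooling schedule. Then $r^{(k)}$ is strongly ergodic, and its limit is the uniform distribution $\pi^\star$ on $\mathcal M^\star$. For every initial distribution,

$$\lim_{k\to\infty}\int\Big|p_k(x)-\sum_{r\in\mathcal M^\star}\pi^\star(r)f(x|y,r)\Big|\,dx=0.\tag{16}$$

*Proof:* See Appendix D.

*Remark 5.1:* In [5], this result is stated for sufficiently slow logarithmic schedules. It is a known feature of simulated annealing that slow cooling is unnecessary when an optimum can be proposed from every state; see Bélisle [2], and compare Hajek [8].

## VI. Conclusion

Under Assumption 2.1, the three convergence theorems of [5] all follow from Lemma 4.1. For each annealed algorithm, it is enough to exhibit decreasing invariant weights and to bound from below the probability of moving to one optimal path. Inequality (14) also bounds the error after finitely many iterations, although its constants may be very poor for long data records. Condition (11) is sufficient, and we do not claim that it is necessary.

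## Appendix
## Proofs of the Lemma and Theorems

### A. Proof of Lemma 4.1

The matrix $Q_k=K_k-\mathbf 1\nu_k$ is nonnegative, and each of its rows sums to $1-\varepsilon_k$. Fix $j$. For $k>j$, the vector $v=\mu_k/Z_j-p_{k-1}$ satisfies $v\mathbf 1=Z_k/Z_j-1\le0$. Therefore

$$\frac{\mu_k}{Z_j}-p_k\;=\;vK_k\;=\;vQ_k+(v\mathbf 1)\nu_k\;\le\;\Big(\frac{\mu_{k-1}}{Z_j}-p_{k-1}\Big)Q_k.\tag{17}$$

The first equality uses condition 2, and the inequality uses $v\mathbf 1\le0$ and $\mu_k\le\mu_{k-1}$.

Iterating (17) and using $p_j\ge0$ gives $\mu_k/Z_j-p_k\le(\mu_j/Z_j)Q_{j+1}\cdots Q_k$. Since $\mu\le\mu_k$,

$$\frac{\mu}{Z}-p_k\le\Big(\frac1Z-\frac1{Z_j}\Big)\mu+\frac{\mu_j}{Z_j}Q_{j+1}\cdots Q_k.$$

The vector on the right is nonnegative, and its entries sum to the right side of (14). The vector on the left sums to zero, so its positive entries sum to half its norm. This proves (14). For the last assertion, let $k\to\infty$ and then $j\to\infty$. ∎

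### B. Proof of Theorem 4.1

Since $f(r|y,x)$ vanishes outside $R$, the path lies in $R$ from the first iteration after the start. Call that iteration $k_0$. We check the conditions of Lemma 4.1 for

$$\mu_k(r)=|\Sigma_r|^{1/2}\,h_r^{1/\tau_k},\qquad r\in R.\tag{18}$$

*1) Monotonicity:* These weights are constant on $\mathcal M$ and decrease to zero elsewhere. Thus condition 1 holds, and $\mu/Z=\pi$.

*2) Invariance:* Fix $k$, and write $\tau=\tau_k$ and $\phi_r(x)=\mathcal N(x;m_r,\tau\Sigma_r)$. Then

$$\mu_k(r)\phi_r(x)=(2\pi\tau)^{-n/2}\Big[h_r\,e^{-\frac12(x-m_r)'\Sigma_r^{-1}(x-m_r)}\Big]^{1/\tau}.\tag{19}$$

By (3) and (4), the bracket is $f(r,x|y)$ divided by its global maximum. The two draws in (7) thus use the conditional distributions of (19), and the transition matrix of the path is

$$K_k(r,q)=\mu_k(q)\int\frac{\phi_r(x)\phi_q(x)}{\sum_{a\in R}\mu_k(a)\phi_a(x)}\,dx.\tag{20}$$

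Multiplying by $\mu_k(r)$ and summing over $r$ cancels the denominator and leaves $\mu_k(q)$. This is condition 2.

*3) Lower bound:* The bracket in (19) is at most one, so the denominator in (20) is at most $\#R\,(2\pi\tau)^{-n/2}$. The integral $\int\phi_r\phi_q\,dx$ is the density at zero of the difference of two independent Gaussian vectors, namely $\mathcal N(0;m_r-m_q,\tau(\Sigma_r+\Sigma_q))$. Hence

$$K_k(r,q)\ge\frac{\mu_k(q)}{\#R\,|\Sigma_r+\Sigma_q|^{1/2}}\,e^{-d(r,q)/\tau_k}.\tag{21}$$

Choose $q\in\mathcal M$ attaining the minimum in (10). Then $\mu_k(q)=|\Sigma_q|^{1/2}$, so $K_k(r,q)\ge c\,e^{-\Delta/\tau_k}$ for a constant $c>0$ independent of $r$ and $k$. Condition 3 holds when $\nu_k$ puts mass $\varepsilon_k=c\,e^{-\Delta/\tau_k}$ at $q$ and none elsewhere.

By (11), $\sum_k\varepsilon_k=\infty$, so Lemma 4.1 gives strong ergodicity and (12).

For $k>k_0$, the density of $x^{(k)}$ is $\sum_rp_{k-1}(r)\,\mathcal N(x;m_r,\tau_k\Sigma_r)$. The integral in (13) is therefore at most $\|p_{k-1}-\pi\|$, which tends to zero.

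Finally, if $\tau_k=\gamma/\ln(k+u)$ with $\gamma\ge\Delta$, then $e^{-\Delta/\tau_k}=(k+u)^{-\Delta/\gamma}\ge1/(k+u)$, so (11) holds. ∎

### C. Proof of Theorem 3.1

By (5), for $r,q\in R$,

$$f(r|y)K(r,q)=\int\frac{f(r,x|y)f(q,x|y)}{f(x|y)}\,dx.\tag{22}$$

This is positive and symmetric in $(r,q)$. Hence $0\le\rho<1$, and $f(\cdot|y)$ is invariant for $K$. Apply (14) with $j=1$, $K_k=K$, $\mu_k=f(\cdot|y)$, and $\nu_k(q)=\min_rK(r,q)$. Since $Z_j=Z$,

$$\|p_{k-1}-f(\cdot|y)\|\le2\rho^{k-2},\qquad k\ge2.$$

Moreover,

$$p_k(r,x)-f(r,x|y)=f(r|y,x)\sum_{q\in R}\big[p_{k-1}(q)-f(q|y)\big]f(x|y,q).$$

Taking absolute values, summing over $r$, and integrating over $x$ gives (6). ∎

### D. Proof of Theorem 5.1

Choose an iteration $k_0$ after the start with $\tau_{k_0}<1$. All candidates lie in $R$, so $r^{(k)}\in R$ for $k\ge k_0$. For such $k$, let $K_k$ be the transition matrix of the path on $R$, and put $\mu_k(r)=g_r^{1/\tau_k}$. These weights decrease to the indicator of $\mathcal M^\star$, which gives condition 1.

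For $r\ne q$, (15) gives

$$\mu_k(r)K_k(r,q)=g_rK(r,q)\,\min\{g_r,g_q\}^{1/\tau_k-1}.$$

This is symmetric by (22), so condition 2 holds.

Fix $q\in\mathcal M^\star$. This candidate is always accepted, so $K_k(r,q)\ge\delta$ for all $r\in R$, where $\delta=\min_{a\in R}K(a,q)>0$. Condition 3 holds with $\varepsilon_k=\delta$, and Lemma 4.1 gives strong ergodicity with limit $\pi^\star$.

For $k>k_0$, the density of $x^{(k)}$ is $\sum_rp_{k-1}(r)f(x|y,r)$. The integral in (16) is therefore at most $\|p_{k-1}-\pi^\star\|$, which tends to zero. ∎
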